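\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Duality Gaps in Continuous-Time Linear Optimization:\\ Exact Criteria for Stable Gaps and for Constant Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bellman's continuous-time linear program and its dual are considered, both with essentially bounded variables. For an arbitrary bounded measurable matrix and Volterra kernel, a necessary and sufficient condition is given for the absence of stable duality gaps. These are gaps, finite or infinite, that survive all small uniform perturbations of the right-hand side and the objective. The condition consists of a uniformity property of two cones defined by the matrix and a one-sided double limit property of the kernel. When the matrix and the kernel are constant, a rank test is shown to be necessary and sufficient for the absence of all gaps, stable or not. The results concern optimal values and not their attainment.
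\end{abstract}

\section{Introduction}

We study the continuous-time linear optimization problem
$$
\begin{array}{ll}
\mbox{maximize} & \displaystyle\int_0^T c(t)^\top z(t)\,dt\\
\mbox{subject to} & A(t)z(t)\le b(t)+\displaystyle\int_0^t K(t,s)z(s)\,ds \ \mbox{ a.e. in } [0,T],\\
& z\ge 0,\quad z\in L^\infty([0,T];\R^n),
\end{array}
\eqno{\mathrm{(P)}}
$$
together with its dual
$$
\begin{array}{ll}
\mbox{minimize} & \displaystyle\int_0^T b(t)^\top w(t)\,dt\\
\mbox{subject to} & A(s)^\top w(s)\ge c(s)+\displaystyle\int_s^T K(t,s)^\top w(t)\,dt \ \mbox{ a.e. in } [0,T],\\
& w\ge 0,\quad w\in L^\infty([0,T];\R^m).
\end{array}
\eqno{\mathrm{(D)}}
$$
All data are measurable and essentially bounded, and no sign condition is placed on them.

The model comes from Bellman's bottleneck problems \cite{Bellman}, and a basic question about it is when the two optimal values agree. Tyndall \cite{Tyndall} and Levinson \cite{Levinson} proved that they do under sign and boundedness assumptions. Other sufficient conditions were found by Grinold \cite{Grinold}, Reiland \cite{Reiland} and Wu \cite{Wu}. Examples with a gap have long been known (see \cite{AN}).

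More recently, de Oliveira \cite{deO} treated the problem without the integral term and the sign constraint. He obtained bounded multipliers at a given optimal solution under a constraint qualification involving only the cone generated by the nearly active rows of $A(t)$, and he proposed (P) as the next problem to study. This suggests asking for a condition on $A$ and $K$ alone that is necessary for duality as well as sufficient. We give two such conditions.

The first holds for all bounded measurable $A$ and $K$. It concerns \emph{stable} gaps, that is, gaps which persist under small uniform perturbations of $b$ and $c$. The case in which one value is finite and the other problem is infeasible is counted as a gap. Put
$$
H(t)=\{h\ge0: A(t)h\le0\},\qquad Y(t)=\{y\ge0: A(t)^\top y\ge0\}.
$$
Directions in $H(t)$ can be used at unlimited rate, while vectors in $Y(t)$ combine the rows into constraints on the past alone. Theorem \ref{main} states that no data $(b,c)$ give a stable gap if, and only if, the following two properties hold.
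\begin{itemize}
\item Approximate solutions of the inequalities defining $H(t)$ and $Y(t)$ are close to exact ones, uniformly in $t$.
\item The kernel has no \emph{ladder} between these cones. A ladder is an infinite triangular pattern, described in Definition \ref{ladder}.
\end{itemize}
These properties also imply that the values agree whenever both problems are strictly feasible. Strict feasibility by itself is not enough (Example \ref{ex1}).

The criterion becomes explicit in the usual models. For constant $A$ and a bounded measurable kernel $k(t-s)$, it says that $y^\top k(\cdot)h$ has a continuous representative vanishing at $0$, for all $y\in Y$ and $h\in H$ (Corollary \ref{cor1}). A matrix function $A$ satisfies it for every kernel exactly when the value of the matrix game $A(t)$ is uniformly positive up to some instant and uniformly negative afterwards (Corollary \ref{cor2}).

The second condition is for constant $A$ and $K$, and it covers unstable gaps as well. Let $I$ and $J$ be the unions of the supports of the vectors in $Y$ and in $H$, respectively. Theorem \ref{const} states that no bounded measurable $b$ and $c$ give a gap if, and only if,
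$$
\rank(A_{IJ}-\lambda K_{IJ})\le\rank A_{IJ}\quad\mbox{for all }\lambda\in\R .
$$

Let us compare these results with earlier work. General convex duality characterizes a zero gap for given data through semicontinuity of a value function or related closedness properties \cite{AN,BBY,Rock}. It leaves open which matrices and kernels have those properties. Pullan \cite{Pullan}, Shindin and Weiss \cite{SW}, and Pennanen and Perkki\"o \cite{PP} obtain duality for particular classes of problems by admitting measures as variables, whereas we keep the classical pair. Several theorems in \cite{deO,Grinold,Levinson,Reiland,Tyndall,Wu} also give optimal solutions, or exploit special $b$ and $c$, so they are not consequences of ours. To our knowledge, neither characterization above has appeared before.

Some of the tools are borrowed. Double limit conditions go back to Grothendieck \cite{Groth}, and their role in minimax theorems was studied by Young \cite{Young}. Our ladders are analogous to the ``larger number game'', which Holzman \cite{Holzman} identified as the obstruction to the hereditary minimax property of win--lose games. Finitely additive multipliers are standard in the Dubovitskii--Milyutin theory (see \cite{DO}). Linear programming over rational functions is due to Jeroslow \cite{Jer}, and matrix pencils were used for constant-coefficient problems by Perold \cite{Perold}. The rank test resembles the constant rank of the subspace component condition of \cite{AHSS}, with $\lambda$ in place of the decision variable.

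Section 2 contains the definitions and three lemmas. Stable gaps are characterized in Section 3, and constant matrices are treated in Section 4. Section 5 concludes.

\section{Preliminaries}

We write $L^p_n=L^p([0,T];\R^n)$, $|v|=\sum_i|v_i|$ and $\|z\|_1=\int_0^T|z(t)|\,dt$. The largest essential bound of the entries of $f$ is $\|f\|_\infty$. The vector of ones is $\one$. Inequalities, maxima and positive parts are taken entrywise. We fix $\kappa>0$ bounding the absolute values of the entries of $K$, and set
$$
Vz(t)=\int_0^tK(t,s)z(s)\,ds,\qquad V^*w(s)=\int_s^TK(t,s)^\top w(t)\,dt .
$$
Both operators map $L^1$ to $L^\infty$ with norm at most $\kappa$. With $L=A-V$ and $L^*=A^\top-V^*$, the constraints read $Lz\le b$ and $L^*w\ge c$.

The optimal values are denoted by $v_P$ and $v_D$, where $\sup\emptyset=-\infty$ and $\inf\emptyset=+\infty$. Always $v_P\le v_D$.

\begin{definition}
The data $(b,c)$ have a \emph{gap} if at least one of (P), (D) is feasible and $v_P<v_D$. The gap is \emph{stable} if all data in some neighborhood of $(b,c)$ in $L^\infty_m\times L^\infty_n$ have a gap.
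\end{definition}

In finite-dimensional linear programming no data have a gap in this sense.

Let $\mathcal F_P$ be the convex cone of those $b$ for which (P) is feasible, and $\mathcal F_D$ that of those $c$ for which (D) is feasible. Then $b$ is interior to $\mathcal F_P$ exactly when (P) is \emph{strictly feasible}, that is, $Lz\le b-\varepsilon\one$ for some bounded $z\ge0$ and some $\varepsilon>0$. The same applies to (D).

\begin{definition}
The matrix $A$ satisfies the \emph{regularity condition} (R) if for every $\varepsilon>0$ there is $\delta>0$ such that, for almost every $t$,
\begin{align*}
h\ge0,\ |h|\le1,\ A(t)h\le\delta\one\ &\Longrightarrow\ \dist(h,H(t))\le\varepsilon,\\
y\ge0,\ |y|\le1,\ A(t)^\top y\ge-\delta\one\ &\Longrightarrow\ \dist(y,Y(t))\le\varepsilon .
\end{align*}
\end{definition}

By Hoffman's error bound \cite{Hoffman}, (R) holds whenever $A$ takes finitely many values. Let
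\begin{align*}
\mathcal H&=\{z\in L^\infty_n: z(t)\in H(t)\mbox{ a.e.},\ \|z\|_1\le1\},\\
\mathcal Y&=\{w\in L^\infty_m: w(t)\in Y(t)\mbox{ a.e.},\ \|w\|_1\le1\}.
\end{align*}

\begin{definition}\label{ladder}
A \emph{ladder} for $(A,K)$ consists of sequences $w_k\in\mathcal Y$, $z_l\in\mathcal H$ and numbers $\alpha<\beta$ such that
$$
\ip{w_k}{Vz_l}\le\alpha\ \mbox{ for } k>l,\qquad \ip{w_k}{Vz_l}\ge\beta\ \mbox{ for } k\le l .
$$
\end{definition}

The following standard facts will be used.
\begin{enumerate}
\item[(i)] (Yosida and Hewitt \cite{YH}.) Each element of $(L^\infty_n)^*$ is uniquely the sum of a function in $L^1_n$ and a singular functional. The two projections are positive and commute with multiplication by bounded matrices. A nonnegative functional is singular exactly when it is carried by sets of arbitrarily small Lebesgue measure.
\item[(ii)] (Minimax theorem \cite{Fan}.) Let $X$ be compact and convex, let $Z$ be convex, and let $\phi:X\times Z\to\R$ be affine in each variable and continuous in the first. Then $\min_X\sup_Z\phi=\sup_Z\min_X\phi$.
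\item[(iii)] (Multiplier rule \cite[Section 8.3]{Luen}.) If (P) is strictly feasible and $v_P<\infty$, there is $\bar w\ge0$ in $(L^\infty_m)^*$ with $\ip cz+\ip{\bar w}{b-Lz}\le v_P$ for all bounded $z\ge0$.
\end{enumerate}
Every pointwise choice below is made from a set that depends semialgebraically on finitely many measurable functions of $t$. It can therefore be made measurably.

For $\mu\in(L^\infty_n)^*$, define $A\mu\in(L^\infty_m)^*$ and $V\mu\in L^\infty_m$ by
$$
\ip w{A\mu}=\ip{A^\top w}\mu\quad(w\in L^\infty_m),\qquad \ip w{V\mu}=\ip{V^*w}\mu\quad(w\in L^1_m),
$$
and put $L\mu=A\mu-V\mu$. For $\nu\in(L^\infty_m)^*$, define $A^\top\nu$, $V^*\nu$ and $L^*\nu$ in the same way. For nonnegative functionals $\bar z$ and $\bar w$, the usual proof of weak duality gives
\begin{equation}\label{weak}
L\bar z\le b\ \Longrightarrow\ \ip c{\bar z}\le v_D,\qquad L^*\bar w\ge c\ \Longrightarrow\ v_P\le\ip{\bar w}b .
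\end{equation}

The kernel can pair two functionals in two different ways. We write
$$
P(\nu,\mu)=\ip\nu{V\mu},\qquad Q(\nu,\mu)=\ip{V^*\nu}\mu,\qquad \Delta=P-Q .
$$
Both $|P|$ and $|Q|$ are at most $\kappa\|\nu\|\|\mu\|$. By definition, $\Delta(\nu,\mu)=0$ if either argument lies in $L^1$, so $\Delta$ depends only on the singular parts. Let
$$
\mathcal M=\{\mu\ge0\mbox{ singular}: A\mu\le0\},\qquad \mathcal N=\{\nu\ge0\mbox{ singular}: A^\top\nu\ge0\}.
$$
For nonnegative functionals we have $\|\mu\|=\ip\one\mu$, so the norm is additive and weak$^*$ continuous on these cones.

We will often argue \emph{by symmetry}. After time is reversed, (D) is a problem of type (P) with data
$$
-A(T-t)^\top,\qquad -K(T-s,T-t)^\top,\qquad -c(T-t),\qquad -b(T-t).
$$
This exchanges $H$ with $Y$, $\mathcal M$ with $\mathcal N$, $v_P$ with $-v_D$, and $P$ with $-Q$. It preserves gaps, condition (R) and the form $\Delta$.

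\begin{lemma}\label{polar}
Assume (R). Let $\mu\in\mathcal M$, and let $f\in L^\infty_n$ satisfy $f(t)^\top h\le0$ for all $h\in H(t)$, a.e. in $[0,T]$. Then $\ip f\mu\le0$. Moreover, every $\mu\in\mathcal M$ of norm one lies in the weak$^*$ closure of $\mathcal H$.
\end{lemma}

\begin{proof}
We may assume $\|f\|_\infty\le1$. Take $\varepsilon$ and $\delta$ as in (R), and let $h\ge0$ with $|h|=1$. Either $A(t)h\le\delta\one$, and then $f(t)^\top h\le\varepsilon$, or some entry of $A(t)h$ exceeds $\delta$. In both cases
$$
\min\{(f(t)-A(t)^\top w)^\top h: w\ge0,\ |w|\le1/\delta\}\le\varepsilon .
$$
By the minimax theorem there is $w(t)\ge0$ with $|w(t)|\le1/\delta$ and $f(t)\le A(t)^\top w(t)+\varepsilon\one$. Hence $\ip f\mu\le\ip w{A\mu}+\varepsilon\|\mu\|\le\varepsilon\|\mu\|$. As $\varepsilon$ is arbitrary, the first claim follows.

Now let $g\in L^\infty_n$ and $\sigma=\sup_{z\in\mathcal H}\ip gz$. Then $(g(t)-\sigma\one)^\top h\le0$ on $H(t)$ for almost every $t$, since otherwise some $z\in\mathcal H$ of norm one would give $\ip gz>\sigma$. By the first claim, $\ip g\mu\le\sigma$ when $\|\mu\|=1$. Since $\mathcal H$ is convex, the separation theorem gives the second claim.
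\end{proof}

\begin{lemma}\label{double}
If $(A,K)$ has a ladder, then $\Delta(\nu,\mu)>0$ for some $\nu\in\mathcal N$ and $\mu\in\mathcal M$. Under (R), the converse holds.
\end{lemma}

\begin{proof}
Given a ladder, let $\nu$ and $\mu$ be weak$^*$ cluster points of $(w_k)$ and $(z_l)$. They are nonnegative, with $A^\top\nu\ge0$ and $A\mu\le0$. For every $k$ we have $\ip{w_k}{V\mu}\ge\beta$, so $P(\nu,\mu)\ge\beta$. For every $l$ we have $\ip{V^*\nu}{z_l}\le\alpha$, so $Q(\nu,\mu)\le\alpha$. By (i), the singular parts lie in $\mathcal N$ and $\mathcal M$, and they give the same value of $\Delta$.

Conversely, let $\|\nu\|=\|\mu\|=1$ and $Q(\nu,\mu)<\alpha<\beta<P(\nu,\mu)$. We choose $w_1,z_1,w_2,z_2,\dots$ in this order, in $\mathcal Y$ and $\mathcal H$, so that
\begin{align*}
\ip{w_k}{V\mu}&>\beta, & \ip{w_k}{Vz_l}&<\alpha\quad(l<k),\\
\ip{V^*\nu}{z_k}&<\alpha, & \ip{V^*w_j}{z_k}&>\beta\quad(j\le k).
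\end{align*}
By the earlier choices, the first line defines a weak$^*$ neighborhood of $\nu$ and the second defines one of $\mu$. By Lemma \ref{polar} and symmetry, these neighborhoods meet $\mathcal Y$ and $\mathcal H$, respectively.
\end{proof}

The next lemma shows that, under (R), weak duality between two functionals can fail only through $\Delta$.

\begin{lemma}\label{genweak}
Assume (R). Let $\bar z$ and $\bar w$ be nonnegative functionals with $L\bar z\le b$ and $L^*\bar w\ge c$. Then their singular parts $\mu$ and $\nu$ lie in $\mathcal M$ and $\mathcal N$, and
$$
\ip c{\bar z}-\ip{\bar w}b\le\Delta(\nu,\mu).
$$
\end{lemma}

\begin{proof}
Write $\bar z=z+\mu$ and $\bar w=w+\nu$. The functions $f=b+V\bar z$ and $g=c+V^*\bar w$ are bounded. Applying (i) to $A\bar z\le f$ and $A^\top\bar w\ge g$, we get
$$
Az\le f,\qquad A\mu\le0,\qquad A^\top w\ge g,\qquad A^\top\nu\ge0 .
$$
Almost everywhere $g^\top z\le w^\top Az\le w^\top f$, so $\ip gz\le\ip wf$. Also $g(t)^\top h\le w(t)^\top A(t)h\le0$ for $h\in H(t)$, so $\ip g\mu\le0$ by Lemma \ref{polar}. By symmetry, $\ip\nu f\ge0$. Therefore $\ip g{\bar z}\le\ip{\bar w}f$, which reads
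$$
\ip c{\bar z}-\ip{\bar w}b\le\Delta(\bar w,\bar z)=\Delta(\nu,\mu).
$$
\end{proof}

\section{Stable Duality Gaps}

We now state the main result. Two explicit forms of it and an example follow the proof.

\begin{theorem}\label{main}
Let $A$ and $K$ be bounded and measurable. The following statements are equivalent.
\begin{enumerate}
\item[(a)] No data $(b,c)\in L^\infty_m\times L^\infty_n$ have a stable gap.
\item[(b)] If $(b,c)$ has a gap, then $b$ lies on the boundary of $\mathcal F_P$ or $c$ lies on the boundary of $\mathcal F_D$.
\item[(c)] Condition (R) holds and $(A,K)$ has no ladder.
\end{enumerate}
In particular, under (c), $v_P=v_D$ whenever both problems are strictly feasible.
\end{theorem}

\begin{proof}
(c) $\Rightarrow$ (b). By Lemma \ref{double}, $\Delta\le0$ on $\mathcal N\times\mathcal M$. Suppose that $(b,c)$ has a gap and that neither $b$ nor $c$ is a boundary point. By symmetry we may assume that (P) is feasible, hence strictly feasible. Since $v_P<v_D$, the value $v_P$ is finite. Then (iii) gives $\bar w\ge0$ with $L^*\bar w\ge c$ and $\ip{\bar w}b\le v_P$.

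If $c$ is interior to $\mathcal F_D$, the same argument gives $\bar z\ge0$ with $L\bar z\le b$ and $\ip c{\bar z}\ge v_D$. Lemma \ref{genweak} yields $v_D\le v_P$, a contradiction.

Otherwise $c$ lies outside the closure of the cone $\mathcal F_D=\{L^*w-r: w\ge0,\ r\ge0\}$. Separation gives a functional $\bar z$ that is nonpositive on this cone and has $\ip c{\bar z}>0$. Thus $\bar z\ge0$ and $L\bar z\le0$. Lemma \ref{genweak}, with $0$ in place of $b$, yields $\ip c{\bar z}\le0$, again a contradiction.

\medskip
(b) $\Rightarrow$ (a). The sets $\mathcal F_P$ and $\mathcal F_D$ are convex with nonempty interior, so their boundaries are nowhere dense.

\medskip
(a) $\Rightarrow$ (c). We proceed in three steps.

\emph{Step 1: condition (R) holds.} Suppose that it fails. By symmetry, we may assume that its first implication fails for some $\varepsilon>0$ and every $\delta>0$. Then there are disjoint sets $B_l$ of positive measure and a measurable $h\ge0$ such that, on $B_l$,
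$$
|h(t)|\le1,\qquad A(t)h(t)\le\one/l,\qquad \dist(h(t),H(t))>\varepsilon .
$$
By separation there is $f(t)$, with entries in $[-1,1]$, that is nonpositive on $H(t)$ and has $f(t)^\top h(t)>\varepsilon$. By Farkas' lemma there is $u(t)\ge0$ with $A(t)^\top u(t)\ge f(t)$.

Fix $0<\eta<\varepsilon/(4\kappa)$. Shrink the sets $B_l$, keeping their measures positive, until $\sum_l\int_{B_l}|u|\le\eta$. Set $f=0$ and $u=0$ outside their union. Then $L^*u\ge f-\kappa\eta\one$. Consider any data with
$$
\one\le b\le2\cdot\one,\qquad f-2\kappa\eta\one\le c\le f-\kappa\eta\one .
$$
The point $z=0$ is feasible, and $v_P\le\ip ub\le2\eta$ by (\ref{weak}). If $w$ is feasible for (D), then almost everywhere on $B_l$
$$
\varepsilon-2\kappa\eta\le c(t)^\top h(t)\le|w(t)|/l+\kappa\|w\|_1 .
$$
Since $w$ is bounded, letting $l\to\infty$ gives $\ip bw\ge\|w\|_1\ge\varepsilon/\kappa-2\eta$. Hence $v_D\ge\varepsilon/\kappa-2\eta>2\eta$. The data considered form a set with nonempty interior, contrary to (a).

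\emph{Step 2: a comparison between $P$ and $Q$.} For $\nu\in\mathcal N$, let
$$
[0,\nu]=\{\rho: \rho\in\mathcal N,\ \nu-\rho\in\mathcal N\}.
$$
This set is described by $0\le\rho\le\nu$ and $0\le A^\top\rho\le A^\top\nu$, so it is weak$^*$ compact. We claim that
\begin{equation}\label{compare}
Q(\nu,\mu)\ge\min_{\rho\in[0,\nu]}P(\rho,\mu)\qquad(\nu\in\mathcal N,\ \mu\in\mathcal M).
\end{equation}
Let $z^0$ and $z^1$ range over the nonnegative elements of $L^\infty_n$. By (ii), the right-hand side equals
\begin{multline*}
\min_{0\le\rho\le\nu}\ \sup_{z^0,z^1}\big[\ip\rho{V\mu-Az^1}-\ip{\nu-\rho}{Az^0}\big]\\
=\sup_{z^0,z^1}\big[-\ip\nu{\max\{Az^1-V\mu,\,Az^0\}}\big].
\end{multline*}
So, if (\ref{compare}) fails, there are $z^0$ and $z^1$ such that the functions
$$
b_0=\max\{Az^1-V\mu,\,Az^0\},\qquad c_0=-V^*\nu
$$
satisfy $\ip\nu{b_0}<\ip{c_0}\mu$.

Let $\varepsilon>0$. Multiplying $z^0$ and $z^1$ by the indicator of a set that carries $\nu$ does not change the number $\ip\nu{b_0}$. By (i), we may therefore assume that $\|z^i\|_1\le\varepsilon$ and $\|Vz^i\|_\infty\le\varepsilon$ for $i=0,1$. Consider any data with
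$$
b_0+\varepsilon\one\le b\le b_0+2\varepsilon\one,\qquad c_0-\varepsilon\one\le c\le c_0 .
$$
Then $Lz^0\le b$, so (P) is feasible. Moreover, $L(\mu+z^1)\le b$ and $L^*\nu\ge c$. By (\ref{weak}),
$$
v_P\le\ip\nu{b_0}+2\varepsilon\|\nu\|,\qquad v_D\ge\ip{c_0}\mu-\varepsilon\big(\|\mu\|+\|c_0\|_\infty+\varepsilon\big).
$$
For small $\varepsilon$ all these data have a gap, contrary to (a). This proves (\ref{compare}).

\emph{Step 3: there is no ladder.} Otherwise, by Lemma \ref{double}, the number
$$
D=\sup\{\Delta(\nu,\mu): \nu\in\mathcal N,\ \mu\in\mathcal M,\ \|\nu\|=\|\mu\|=1\}
$$
is positive and finite. The function $E(\nu,\mu)=D\|\nu\|\|\mu\|-\Delta(\nu,\mu)$ is nonnegative on $\mathcal N\times\mathcal M$ and additive in each variable. Given $\eta>0$, choose $\nu$ and $\mu$ of norm one with $E(\nu,\mu)\le\eta$.

Let $\rho$ minimize $P(\cdot,\mu)-\frac23D\|\cdot\|$ over $[0,\nu]$. Since $[0,\rho]\subset[0,\nu]$, every $\sigma\in[0,\rho]$ satisfies $P(\sigma,\mu)\ge P(\rho,\mu)-\frac23D\|\rho\|$. Applying (\ref{compare}) to $(\rho,\mu)$, we obtain $\Delta(\rho,\mu)\le\frac23D\|\rho\|$. Consequently
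$$
\tfrac13D\|\rho\|\le E(\rho,\mu)\le E(\nu,\mu)\le\eta .
$$
Comparing the minimizer $\rho$ with $\nu$ itself now gives
$$
P(\nu,\mu)-\tfrac23D\ge P(\rho,\mu)-\tfrac23D\|\rho\|\ge-C\eta,\qquad C=3(\kappa+D)/D .
$$
The symmetric argument, applied to the same pair, gives $-Q(\nu,\mu)-\frac23D\ge-C\eta$. Adding the two inequalities,
$$
D\ge\Delta(\nu,\mu)\ge\tfrac43D-2C\eta .
$$
This is impossible for small $\eta$.
\end{proof}

When $K=0$ there is no ladder, and (R) alone is the exact condition. When $A$ is constant, (R) is automatic, and only the kernel matters.

\begin{corollary}\label{cor1}
Let $A$ be constant, with cones $H$ and $Y$.
\begin{enumerate}
\item[(a)] Let $K(t,s)=k(t-s)$, with $k$ bounded and measurable. There is no stable gap if, and only if, for all $y\in Y$ and $h\in H$ the function $y^\top k(\cdot)h$ agrees a.e. with a continuous function on $[0,T]$ that vanishes at $0$.
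\item[(b)] Let $K$ be continuous on $\{0\le s\le t\le T\}$. There is no stable gap if, and only if, $y^\top K(t,t)h=0$ for all $t$, $y\in Y$ and $h\in H$. If this condition fails, some strictly feasible pair (P), (D) has a gap.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $y_i$ and $h_j$ be finitely many generators of $Y$ and $H$, of norm one. Under either condition, each function $y_i^\top K(t,s)h_j$, extended by zero for $s>t$, agrees a.e. with a continuous function $k_{ij}$ on $[0,T]^2$. Suppose that there is a ladder. Write $w_k=\sum_i\omega_{ik}y_i$ and $z_l=\sum_j\zeta_{jl}h_j$, with nonnegative coefficients of integral at most one. Along a subsequence these converge weakly to Borel measures $\omega_i$ and $\zeta_j$. Both iterated limits of $\ip{w_k}{Vz_l}$ then equal $\sum_{i,j}\iint k_{ij}\,d\omega_i\,d\zeta_j$, a contradiction. This proves sufficiency in (a) and (b).

For necessity in (a), suppose that the condition fails for $y$ and $h$ of norm one. Let $g=y^\top kh$, extended by zero to $[-T,0)$. Since $g$ has no continuous representative on $[-T,T]$, its essential upper and lower limits differ at some $d\in[0,T]$. Choose $\alpha<\beta$ strictly between these limits, and put $t_0=(T+d)/2$ and $s_0=(T-d)/2$. The following subsets of $[0,T]$ have positive measure:
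$$
\{t: |t-t_0|<1/k,\ g(t-s_0)>\beta\},\qquad \{s: |s-s_0|<1/l,\ g(t_0-s)<\alpha\}.
$$
Let $\omega_k$ and $\zeta_l$ be the uniform probability densities on them, and set $w_k=\omega_ky$ and $z_l=\zeta_lh$. The convolution of a bounded function with an integrable one is continuous. Hence $\lim_k\ip{w_k}{Vz_l}<\alpha$ for each $l$, and $\lim_l\ip{w_k}{Vz_l}>\beta$ for each $k$. Subsequences chosen alternately form a ladder.

For necessity in (b), continuity, scaling and symmetry allow us to assume that $y^\top K(\tau,\tau)h=-1$ for some $\tau\in(0,T)$. Let $0<\varepsilon<1$ and $M=\kappa(|y|+|h|)+1$. Define
$$
(b(t),c(t))=\begin{cases}(\varepsilon\one,\ -K(\tau,t)^\top y-\varepsilon\one),& t\le\tau,\\ (M\one,\ -M\one),& t>\tau .\end{cases}
$$
Then $z=0$ is strictly feasible for (P). The function $w=\delta^{-1}1_{(\tau,\tau+\delta)}\,y$ is strictly feasible for (D) when $\delta$ is small. Multiplying the primal constraint by $y$ and letting $t\uparrow\tau$, we see that every feasible $z$ has
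$$
\ip cz\le-y^\top Vz(\tau)\le\varepsilon|y| .
$$
Multiplying the dual constraint by $h$ and letting $s\uparrow\tau$, we see that every feasible $w$ has
$$
\ip bw\ge-h^\top V^*w(\tau)\ge1-\varepsilon|h| .
$$
For small $\varepsilon$ there is a gap, so statement (b) of Theorem \ref{main} fails.
\end{proof}

Next we determine the matrices that work for every kernel. Let
$$
\gamma(t)=\min_{h\ge0,\,|h|=1}\ \max_{y\ge0,\,|y|=1}y^\top A(t)h
$$
be the value of the matrix game $A(t)$. Then $H(t)\ne\{0\}$ exactly when $\gamma(t)\le0$, and $Y(t)\ne\{0\}$ exactly when $\gamma(t)\ge0$.

\begin{corollary}\label{cor2}
Let $A$ be bounded and measurable. No bounded measurable kernel $K$ admits a stable gap if, and only if, there are $\tau\in[0,T]$ and $\sigma>0$ such that
$$
\gamma(t)\ge\sigma\ \mbox{ a.e. in } [0,\tau],\qquad \gamma(t)\le-\sigma\ \mbox{ a.e. in } [\tau,T].
$$
\end{corollary}

\begin{proof}
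Assume the displayed condition. If $\gamma(t)\ge\sigma$, there is $y^0\ge0$ with $|y^0|=1$ and $A(t)^\top y^0\ge\sigma\one$. For $h$ and $y$ as in (R), it follows that $|h|\le\delta/\sigma$ and $y+(\delta/\sigma)y^0\in Y(t)$. The case $\gamma(t)\le-\sigma$ is symmetric, so (R) holds. Elements of $\mathcal H$ vanish before $\tau$, and elements of $\mathcal Y$ vanish after $\tau$. Hence $\ip w{Vz}=0$ on $\mathcal Y\times\mathcal H$, and there is no ladder.

Conversely, suppose that no kernel admits a stable gap. Then (R) holds, and with $\varepsilon=1/2$ it shows that $\{0<|\gamma|\le\delta\}$ is a null set. Let $\tau$ be the essential infimum of the set $\{\gamma\le0\}$, with $\tau=T$ if this set is null. Then $\gamma>\delta$ a.e. before $\tau$. It remains to show that $\gamma<0$ a.e. after $\tau$.

If not, there is $\tau'>\tau$ such that $\{\gamma\le0\}\cap[0,\tau')$ and $\{\gamma\ge0\}\cap(\tau',T]$ both have positive measure. Split them into infinitely many sets $B_l$ and $F_k$, respectively, each of positive measure. Let $K$ be the matrix of ones on $F_k\times B_l$ for $k\le l$, and zero elsewhere. Elements $z_l\in\mathcal H$ and $w_k\in\mathcal Y$ of norm one, supported on $B_l$ and $F_k$, form a ladder with $\alpha=0$ and $\beta=1$. This contradicts Theorem \ref{main}.
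\end{proof}

\begin{example}\label{ex1}
Let $m=n=1$, $T=2$, $A=0$ and $K=-1$. Let $(b,c)=(1,1)$ on $[0,1]$ and $(b,c)=(2,-1)$ on $(1,2]$. The constraints are $\int_0^tz\le b(t)$ and $\int_s^2w\ge c(s)$, and both problems are strictly feasible. By continuity, $\int_0^1z\le1$ and $\int_1^2w\ge1$, which leads to $v_P=1$ and $v_D=2$. After a perturbation of size $\varepsilon<1$ we still have $v_P\le(1+\varepsilon)^2$ and $v_D\ge(2-\varepsilon)(1-\varepsilon)$, so the gap is stable. A ladder is given by probability densities $w_1,z_1,w_2,z_2,\dots$ on consecutive intervals accumulating at $t=1$.
\end{example}

\section{Duality Results for Constant Matrices}

Theorem \ref{main} leaves room for gaps at boundary data. We now settle these when $A$ and $K$ are constant. Let $I$ be the set of rows $i$ with $y_i>0$ for some $y\in Y$. Let $J$ be the set of columns $j$ with $h_j>0$ for some $h\in H$. A matrix with no rows or no columns has rank zero.

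We first set up an operational calculus. Order the field $\R(\lambda)$ of rational functions by the sign for small $\lambda>0$, and let $\mathcal O$ be the ring of those with no pole at $0$. Let $\lambda$ act on $L^1$ as integration from $0$. Then $r=\sum_jr_j\lambda^j\in\mathcal O$ acts by
\begin{equation}\label{act}
(rf)(t)=r(0)f(t)+\int_0^tk_r(t-s)f(s)\,ds,\qquad k_r(t)=\sum_{j\ge1}\frac{r_j\,t^{j-1}}{(j-1)!} .
\end{equation}
The function $k_r$ is continuous, and products in $\mathcal O$ act as compositions.

A positive $r\in\mathcal O$ maps $e^{at}$, for all large $a$, to a continuous function that is positive on $(0,T]$. Indeed, $r=\lambda^jq$ with $q(0)>0$, and by (\ref{act}) the image of $e^{at}$ under $q$ is at least $(q(0)-\|k_q\|_\infty/a)e^{at}$.

We include the sign constraints among the rows by setting
$$
\Lambda=\begin{bmatrix}A-\lambda K\\ -\mathrm{Id}\end{bmatrix}.
$$
For $d\in L^\infty_{m+n}$, consider the pair of problems in bounded variables
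\begin{equation}\label{stack}
\sup\{\ip cz: \Lambda z\le d\},\qquad \inf\{\ip ud: \Lambda^*u=c,\ u\ge0\}.
\end{equation}
For $d=(b,0)$ this is the pair (P), (D). For $d=(b,b')$, the substitution $z'=z+b'$ turns it into (P), (D) with right-hand side $b+Lb'$, and shifts both values by the same constant. So we may work with (\ref{stack}), whose values we again call $v_P$ and $v_D$.

Tucker's theorem \cite{Tucker}, which holds over any ordered field, states the following. For each matrix $\Gamma$ there are a set $S$ of rows and vectors $h$, $u$ with
\begin{equation}\label{tucker}
\Gamma_Sh=0,\qquad \Gamma_{S^c}h<0,\qquad u^\top\Gamma=0,\qquad u_S>0,\qquad u_{S^c}=0 .
\end{equation}

\begin{lemma}\label{approx}
If $z_k\in L^\infty_n$ and $\|(\Lambda z_k-d)^+\|_1\to0$, then $\limsup_k\ip c{z_k}\le v_D$. Conversely, if the primal problem is feasible and $\theta<v_D$ is real, there is such a sequence with $\ip c{z_k}\ge\theta$ for all $k$.
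\end{lemma}

\begin{proof}
The first claim follows from $\ip c{z_k}=\ip u{\Lambda z_k}\le\ip ud+o(1)$ for each dual feasible $u$.

For the second, apply (ii) to $\ip cz+\ip u{d-\Lambda z}$ on the weak$^*$ compact set $0\le u\le N\one$ of $L^\infty_{m+n}$. This gives
$$
\sup_z\big[\ip cz-N\|(\Lambda z-d)^+\|_1\big]\ge v_D .
$$
So some $z$, with violation $e=\|(\Lambda z-d)^+\|_1$, has $\ip cz\ge\theta+Ne$. If $e\le1/k$, take $z_k=z$. Otherwise take $z_k=sz+(1-s)z^0$, where $z^0$ is feasible and $s=1/(ke)$. Its violation is at most $1/k$. Its objective value is at least $\min\{\theta,\ip c{z^0}\}+N/k$, which exceeds $\theta$ if $N$ was chosen large enough.
\end{proof}

\begin{theorem}[Strong Duality]\label{const}
Let $A$ and $K$ be constant. The following statements are equivalent.
\begin{enumerate}
\item[(a)] $v_P=v_D$ for all bounded measurable $b$, $c$ such that at least one of (P), (D) is feasible.
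\item[(b)] $v_P=v_D$ for all bounded measurable $b$, $c$ such that both are feasible.
\item[(c)] $\rank(A_{IJ}-\lambda K_{IJ})\le\rank A_{IJ}$ for all real $\lambda$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $S$, $h$, $u$ from (\ref{tucker}) for the real matrix $\Lambda(0)$, scaled so that $\Lambda_{S^c}(0)h\le-\one$. Then $S$ consists of the rows $I$ of the upper block and the rows $J^c$ of the lower block. Hence (c) says that the rank of $\Lambda_S$ over $\R(\lambda)$ equals the rank of $\Lambda_S(0)$. Note also that $H$ spans $\ker\Lambda_S(0)$, because it is contained in this kernel and contains a relative neighborhood of $h$.

The implication (a) $\Rightarrow$ (b) is trivial.

\medskip
(c) $\Rightarrow$ (a). Condition (c) is preserved by the symmetry, so we may assume that (P) is feasible. Choose a largest square submatrix of $\Lambda_S$ that is invertible at $\lambda=0$. Its inverse, padded with zeros, is a matrix $X$ over $\mathcal O$. By (c), $\Lambda_SX\Lambda_S=\Lambda_S$. Put
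$$
\tilde h=(\mathrm{Id}-X\Lambda_S)h,\qquad \tilde u^\top=u_S^\top(\mathrm{Id}-\Lambda_SX).
$$
Then $\tilde h(0)=h$, $\tilde u(0)=u_S$, $\Lambda_S\tilde h=0$ and $\tilde u^\top\Lambda_S=0$.

Let $\theta<v_D$ and take $z_k$ from Lemma \ref{approx}. Set $f_k=\Lambda_Sz_k$ and $e_k(t)=|(\Lambda z_k-d)^+(t)|$. Below, $C$ denotes constants independent of $k$. From $\tilde u^\top f_k=0$ and (\ref{act}) we get $|u_S^\top f_k(t)|\le C\int_0^t|f_k|$. Since $u_S>0$ and $|f_k^+|\le C+e_k$, it follows that
$$
|f_k(t)|\le C\Big(1+e_k(t)+\int_0^t|f_k|\Big).
$$
By Gronwall's inequality, $|f_k|\le C(1+e_k)$.

As $e_k\to0$ in $L^1$, a subsequence of $f_k$ converges weakly in $L^1$ to a bounded function $f$. By Mazur's lemma, we may replace the $z_k$ by convex combinations of their tails so that $f_k\to f$ in $L^1$. Both properties in Lemma \ref{approx} are preserved. Then $f\le d_S$ and $\Lambda_SXf=f$. The bounded functions $z_k'=z_k+X(f-f_k)$ satisfy
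$$
\Lambda_Sz_k'=f,\qquad \|z_k'-z_k\|_1\to0 .
$$

It remains to repair the rows outside $S$. Each function $e_k'=|(\Lambda z_k'-d)^+|$ is bounded, and $\|e_k'\|_1\to0$. By (\ref{act}), there is $C_1\ge0$ such that
$$
(\Lambda_{S^c}\tilde h\,\psi)(t)\le\Big(-\psi(t)+C_1\int_0^t\psi\Big)\one\qquad\mbox{for all scalar }\psi\ge0 .
$$
Let $\psi_k$ solve $\psi_k(t)=e_k'(t)+C_1\int_0^t\psi_k$. It is nonnegative and bounded, and $\|\psi_k\|_1\to0$. Then $z_k'+\tilde h\psi_k$ is feasible, and its objective value is at least $\theta-o(1)$. Hence $v_P\ge\theta$, and so $v_P=v_D$.

\medskip
(b) $\Rightarrow$ (c). Suppose that (c) fails. Take $S'$, $h'$, $u'$ from (\ref{tucker}) for $\Lambda$ over $\R(\lambda)$. After multiplication by a power of $\lambda$, the vectors $h'$ and $u'$ have entries in $\mathcal O$. Let $\hat z$ and $\hat u$ be the images of $e^{at}$ under $h'$ and $u'$, with $a$ large. These functions are continuous and have the following properties.
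\begin{itemize}
\item The entries of $\Lambda\hat z$ vanish in the rows $S'$ and are negative on $(0,T]$ in the other rows.
\item The entries of $\hat u$ are positive on $(0,T]$ in the rows $S'$ and vanish in the other rows.
\end{itemize}
Since $u'^\top\Lambda=0$ and convolutions commute, every $z$ satisfies
\begin{equation}\label{null}
\int_0^t\hat u(t-s)^\top(\Lambda z)(s)\,ds=0\qquad(0\le t\le T).
\end{equation}
Put $\tau=T/2$. We construct a gap between feasible problems in each of two cases.

\emph{Case 1: some row $i$ lies in $S\setminus S'$.} Let $d_i=-1$ on $(\tau,T]$, and let $d$ vanish otherwise. Define $c$ by $\ip cz=\int_0^\tau\one^\top\Lambda z$. The function $1_{[0,\tau]}\one$ is dual feasible, and a large multiple of $\hat z$ is primal feasible.

Let $z$ be feasible. Because $u^\top\Lambda(0)=0$, the function $u^\top\Lambda z$ is continuous, and its absolute value at $t$ is at most $\kappa|u|\int_0^t|z|$. It is at most $-u_i$ after $\tau$, hence also at $\tau$. On $[0,\tau]$ we have $\Lambda z\le0$, and $-z$ is a block of $\Lambda z$. Therefore
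$$
\ip cz\le-\int_0^\tau|z|\le-\frac{u_i}{\kappa|u|},
$$
so $v_P<0$. Now let $z_k(t)=k\hat z(t-\tau)$ for $t>\tau$, and $z_k(t)=0$ otherwise. These functions have objective value $0$, and their violations tend to $0$ in $L^1$ by dominated convergence. Lemma \ref{approx} gives $v_D\ge0$.

\emph{Case 2: $S\subset S'$.} The row space of $\Lambda_S$ over $\R(\lambda)$ has a basis with entries in $\mathcal O$ whose values at $0$ are independent. To obtain one, take any basis matrix and a maximal minor of least order at $0$. Multiply the matrix by the inverse of the corresponding submatrix. By Cramer's rule the result has entries in $\mathcal O$, and it contains an identity block.

Since (c) fails, some row $g$ of this basis has $g(0)$ outside the row space of $\Lambda_S(0)$. As $H$ spans $\ker\Lambda_S(0)$, we may rescale $g$ and find $v\in H$ with $g(0)v=1$. Write $\lambda^Ng=p\Lambda_S$, where $N\ge0$ and $p$ is a row over $\mathcal O$. Fix $C$ such that $|g(0)x|\le C|x|$ for all $x\in\R^n$ and $|(gz)(t)-g(0)z(t)|\le C\int_0^t|z|$ for all $z$.

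Choose $0<\varepsilon<T/2$ with $2C\varepsilon|v|<1$. Let $\chi:[0,T]\to[0,1]$ be smooth, equal to $1$ on $[0,\tau]$ and to $0$ on $[\tau+\varepsilon,T]$. Let $d=(b,0)$ with $b=\kappa|v|\,1_{(\tau,T]}\one$, and define $c\in L^\infty_n$ by
\begin{equation}\label{cost}
\ip cz=\int_0^T\chi\,(gz)-C\varepsilon\int_0^T\one^\top z-C\int_\tau^T\one^\top z .
\end{equation}

The point $z=0$ is primal feasible. For dual feasibility, integrate by parts $N$ times:
$$
\int_0^T\chi\,(gz)=(-1)^N\int_0^T\chi^{(N)}\,(p\Lambda_Sz)=\ip\xi{\Lambda z}.
$$
Here $\xi$ is bounded, vanishes outside the rows $S$, and vanishes after $\tau+\varepsilon$. Since $S\subset S'$, adding a large multiple of $\hat u(T-\cdot)$ makes $\xi$ nonnegative. By (\ref{null}) this does not change $\ip\xi{\Lambda z}$. The last two terms of (\ref{cost}) pair the block $-z$ of $\Lambda z$ with nonnegative functions. Thus $c$ is the image under $\Lambda^*$ of a bounded nonnegative function, and the dual is feasible.

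Let $z$ be primal feasible. Then $z\ge0$, and $\Lambda z\le0$ on $[0,\tau]$. By (\ref{null}) with $t=\tau$, we have $\Lambda_Sz=0$ on $[0,\tau]$. Hence $\lambda^Ngz=0$ there, and so $gz=0$ there. It follows that
$$
\int_0^T\chi\,(gz)\le\int_\tau^{\tau+\varepsilon}|gz|\le C\int_\tau^T|z|+C\varepsilon\|z\|_1,
$$
so $v_P=0$.

Finally, let $z_k=k\,1_{(\tau-1/k,\tau)}\,v$. Since $Av\le0$, we have $Lz_k\le\kappa|v|\one$. So $z_k$ violates the constraints only on $(\tau-1/k,\tau)$, and by a bounded amount. Moreover,
$$
\ip c{z_k}\ge1-C|v|/k-2C\varepsilon|v| .
$$
Lemma \ref{approx} gives $v_D\ge1-2C\varepsilon|v|>0$.
\end{proof}

For rational matrices, condition (c) can be checked in polynomial time. The sets $I$ and $J$ are found by linear programming. Since the minors have degree at most $n$, it suffices to test $\lambda=1,\dots,n$.

\begin{example}
Let
$$
A=\begin{bmatrix}0&1&-1\\0&-1&1\\0&0&0\end{bmatrix},\qquad K=\begin{bmatrix}1&0&0\\-1&0&0\\0&-1&1\end{bmatrix}.
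$$
Here $H=\{h\ge0:h_2=h_3\}$ and $Y=\{y\ge0:y_1=y_2\}$, so $y^\top Kh=0$ on $Y\times H$. By Corollary \ref{cor1} no gap is stable, and by Theorem \ref{main} strictly feasible pairs have equal values. However, $I=J=\{1,2,3\}$, $\rank A=1$ and $\rank(A-K)=2$. By Theorem \ref{const}, some feasible pair has a gap. Thus the two criteria differ.
\end{example}

\section{Conclusions}

For bounded measurable data, stable duality gaps in Bellman's problem have exactly two sources. One is a lack of uniformity in the cones defined by $A(t)$, which can occur without an integral term. The other is a ladder in the kernel, which the Volterra structure can produce even when $A$ and $K$ are constant. For constant matrices, the rank test decides whether any gap at all can occur.

Two questions are not settled here. The first is to characterize the absence of all gaps, including those at boundary data, for time-dependent $A$ and $K$. The second is to decide, for a general kernel, when a stable gap can be realized with both problems feasible.

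\end{document}
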